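# Minimax Regret for Adversarial MDP under Every Delay Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes (MDPs) with unknown transitions, adversarial costs and delayed bandit feedback. Existing regret bounds for this problem grow with the total delay $D$. We show that the cost of delay is governed by a smaller quantity $D_\wedge\le D$, the number of pairs of episodes whose distance is at most both of their delays. With $K$ episodes, horizon $H$, $S$ states and $A$ actions, we give an efficient algorithm that knows nothing about the delays and has regret $\tilde O(H^{3/2}\sqrt{SAK}+H\sqrt{D_\wedge}+H^5S^4A^3)$ with high probability. The first two terms are optimal up to logarithms for *every* delay sequence, even if the sequence is announced in advance. A second algorithm has regret $\tilde O(H^{5/2}\sqrt{SAK}+H\sqrt{D_\wedge})$ with no lower-order term.

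## 1 Introduction

A learning agent often has to start new episodes before it has seen the costs of earlier ones. In the model of [2], the costs met in episode $k$ arrive $d_k$ episodes late, and an adversary chooses both costs and delays. Jin, Lancewicki, Luo, Mansour and Rosenberg [1] gave the first regret bounds of order $\sqrt{K+D}$ under bandit feedback, where $D=\sum_kd_k$. Their main theorem is the first row of Table 1.

Later work improved its two terms separately. Zierahn et al. [3] reduced the delay term to $H\sqrt D$, in expectation and with an extra term linear in the maximal delay. Kulkarni et al. [4] obtained the optimal dependence on $S$, with higher powers of $H$. Without delays, the minimax rate was recently attained in [5, 6].

The term $H\sqrt D$ is optimal when all delays are equal [2]. For other sequences it can be far too large. Define the **overlap** of a delay sequence by
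$$D_\wedge=\big|\{(j,k):1\le j<k\le K,\ \ k-j\le\min(d_j,d_k)\}\big|.$$
Clearly $D_\wedge\le D$. Also $D_\wedge\le|U|^2+2\sum_{k\notin U}d_k$ for every set $U$ of episodes. A bound in $\sqrt{D_\wedge}$ therefore implies the bound $\min_U\big(|U|+\sqrt{\sum_{k\notin U}d_k}\big)$ obtained by skipping episodes [8, 9].

The gain can be polynomial. Suppose that one episode in every $K^{1/3}$ has delay $K^{2/3}$ and the others have none. Then $\sqrt D$ and the skipping bound are of order $K^{2/3}$, while $\sqrt{D_\wedge}\le\sqrt K$.

**Table 1.** Regret with unknown transitions and bandit feedback, up to logarithms. Bounds for layered MDPs are converted to $S$ states per step.

| Algorithm | Regret | Additive term | W.h.p. |
|---|---|---|---|
| Delayed UOB-REPS [1] | $H^2S\sqrt{AK}+(HSA)^{1/4}H\sqrt D$ | $H^3S^2Ad_{\max}+H^3S^3A$ | ✓ |
| Zierahn et al. [3] | $H^2S\sqrt{AK}+H\sqrt D$ | linear in $d_{\max}$ | ✗ |
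| Kulkarni et al. [4] | $H^3\sqrt{SAK}+H^3\sqrt D$ | free of $K,D$ | ✓ |
| Li and Tsuchiya [5], no delays | $H^{3/2}\sqrt{SAK}$ | $H^6S^3A^2\max(SA,H)$ | ✓ |
| **Braked Actor-Critic** (Thm. 4.1) | $H^{5/2}\sqrt{SAK}+H\sqrt{D_\wedge}$ | none | ✓ |
| **Braked FTRL** (Thm. 5.1) | $H^{3/2}\sqrt{SAK}+H\sqrt{D_\wedge}$ | $H^5S^4A^3$ | ✓ |
| Lower bound for each sequence ([7], Thm. 5.2) | $H^{3/2}\sqrt{SAK}+H\sqrt{D_\wedge}$ | | |

Standard analyses bound the policy's movement during a delay by the length of the delay times the learning rate, which leads to $D$. We instead give the learner artificial costs, called *brakes*, that resist movement while feedback is outstanding. They produce a negative regret term that pays for the movement that does occur.

Section 3 presents this idea as a reduction to a problem with known costs and no delays. Section 4 applies it to a simple actor-critic method. Section 5 applies it to follow-the-regularized-leader (FTRL) and gives our main theorem and the lower bound.

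### 1.1 Additional Related Work

**Delays.** Policy optimization with delays is studied in [10]. For prediction with full information, Gatmiry and Schneider [11] prove bounds adapted to a feedback pattern that is known in advance. Our lower bound uses the blocking argument of [12], applied as in [11] to sets of rounds that cannot see each other.

**Techniques we build on.** Our cost estimator belongs to the family of geometric resampling [13], which [4, 5] developed for unknown transitions. Its decay plays the role of implicit exploration [14]. Creating negative regret terms on purpose is a familiar device, see for example [15]. Tracking an occupancy measure by summing estimated differences comes from variance-reduced policy gradients [16].

The design of the FTRL learner in Section 5 is not new. Its temporal-difference correction and entropy-plus-barrier regularizer are those of [5, 6]. Batches, Hellinger bounds and lower confidence kernels appear in [6]. We analyze it in full because we need guarantees against adaptive costs and bounds on the movement of its true occupancy measure.

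## 2 Preliminaries

A *pair* is $x=(h,s,a)$, with $s=s_{\rm init}$ if $h=1$. There are at most $N=HSA$ pairs, and $A\ge2$. The transition function $p(s'|x)$ is unknown. An oblivious adversary fixes costs $c_k(x)\in[0,1]$ and delays $d_k\ge 0$. We may assume $d_k\le K$.

**Learner-environment interaction.** In episode $k$ the learner plays a Markov policy $\pi_k$ and sees its trajectory $\tau_k$. The costs along $\tau_k$ arrive at the end of episode $k+d_k$. This is the model of [1, Section 2] and [4]. Let $I_k(x)$ indicate that $\tau_k$ visits $x$, and let $s'_k(x)$ be the next state.

**Occupancy measure.** Let $\pi(\tau)$ be the product of the action probabilities along $\tau$. For a nonnegative kernel $p'$, put $P^{\pi,p'}(\tau)=\pi(\tau)\prod_hp'(s_{h+1}|x_h)$. Let $q^{\pi,p'}(x)$ be the total weight of the prefixes that end in $x$, and $q^{\pi,p'}(x,s')=q^{\pi,p'}(x)p'(s'|x)$. Write $q_k=q^{\pi_k,p}$.

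**Regret.** The regret is $R_K=\sum_k\langle q_k-q^\star,c_k\rangle$, where $q^\star$ is the occupancy measure of the best fixed policy. Our proofs apply to any fixed comparator.

**Additional notations.** For a value function $V$ with $V_{H+1}=0$ and $x=(h,s,a)$, write $V(x,s')=V_{h+1}(s')$ and $pV(x)=\sum_{s'}p(s'|x)V(x,s')$. Operations on vectors are coordinatewise. $\mathbb E_k$ conditions on the episodes before $k$, and *predictable* means determined by them.

Let $\iota=C\log(NK/\delta)$ for a large constant $C$. The symbols $\lesssim$ and $\tilde O$ hide constants and powers of $\iota$. "W.h.p." means outside polynomially many events of probability $O(e^{-\iota})$, so all such statements hold together with probability $1-\delta$.

We assume $K\ge N$, since otherwise $R_K\le HK\le H\sqrt{NK}$, and we set
$$\gamma=H/\sqrt{NK}\le H/N .$$

**Concentration.** If $X_k\le1$ are adapted, then $e^t\le1+t+t^2$ for $t\le 1$ and Markov's inequality give, w.h.p.,
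$$\textstyle\sum_kX_k\le\sum_k\mathbb E_k[X_k+X_k^2]+\iota.\tag{1}$$
For $X_k\in[0,1]$, applying this to $X_k$ and to $-X_k/2$ gives
$$\textstyle\sum X_k\le2\sum\mathbb E_kX_k+\iota,\qquad\sum\mathbb E_kX_k\le2\sum X_k+4\iota.\tag{2}$$
We also use the Bernstein inequality of Pinelis [17, Theorem 3.4]. If Euclidean martingale differences surely satisfy $\|\xi_k\|_2\le b$ and $\sum_k\mathbb E_k\|\xi_k\|_2^2\le\nu$, then with probability $1-2e^{-\iota}$,
$$\textstyle\|\sum_k\xi_k\|_2=O(\sqrt{\nu\iota}+b\iota).\tag{3}$$

## 3 Braked Replay

In the *known-cost problem* there are no delays. After choosing $\pi_k$, and before playing it, the learner is shown a predictable cost function $f_k$ with values in $[0,1]$. We ask it for two more outputs: a predictable estimate $z_k$ of $q_k$, and, after episode $k$, a vector $r_k$ with entries in $[0,1]$ that bounds its movement.

**Definition 3.1.** Let $R\ge H\sqrt{NK}$. A learner is *$R$-steady* if, for every predictable cost sequence, the following hold w.h.p.

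- **(S1)** $\sum_k\langle q_k-q^\star,f_k\rangle\lesssim R$.
- **(S2)** $\min\{1,|q_{k+1}-q_k|/(q_k+\gamma)\}\le r_k$ for $k<K$, and $\sum_k\|r_k\|_1\lesssim R$.
- **(S3)** $z_k=q_k+\lambda_k+\sum_{0\le j<k}(\zeta_j+\xi_j)$, where $\|\lambda_k\|_1\le2H$, $\sum_k\|\lambda_k\|_1\lesssim R$ and $\sum_j\|\zeta_j\|_1\lesssim H$. Here $\xi_0=0$, and the $\xi_j$ are martingale differences that surely satisfy $\|\xi_j\|_2\lesssim\gamma\sqrt N$ and $\mathbb E_j\|\xi_j\|_2^2\lesssim\gamma^2$.

Condition (S3) allows the error of $z_k$ to be as large as $q_k$ itself. It only requires that the error change slowly.

Below, $g$ ranges over the $L$ powers of two in $[1,2K]$. Let $g_k$ be the least power of two larger than $d_k$.

**Replay.** We estimate the cost of a pair by a decayed copy of the cost at its last visit:
$$m_1=0,\qquad m_{k+1}=\frac{1-r_k}{1+2\gamma}\big(m_k+I_k(c_k-m_k)\big).\tag{4}$$
Put $m_k^g(x)=m_k(x)$ if the last visit to $x$ before episode $k$ was in an episode $j$ with $g_j=g$. Put $m_k^g(x)=0$ otherwise. This number is known by episode $k+g$, and we release it then:
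$$\hat c_k=\textstyle\sum_{g<k}m^g_{k-g}.$$

**Brakes.** Let $U_g=\{k:d_k\ge g\}$. For $k\in U_g$, let $n_g(k)$ count the ordered pairs in $(U_g\cap[k])^2$ at distance at most $g$, including the diagonal. Split $U_g$ into the *groups*
$$G_{g,i}=\{k\in U_g:4^{i-1}<n_g(k)\le4^i\},\qquad i\ge0.$$
Whether $k\in G_{g,i}$ is known at the start of episode $k+g$. Each group $G=G_{g,i}$ has a brake $y^G$. With $\Lambda=2^{i+4}$ and $Y_t=\sum_{j<t}y_j^G$, it is defined by
$$\rho_t=\mathbb I\{t-g\in G\}+\mathbb I\{t-2g\in G\},\qquad v_t=\tfrac HN\sinh(Y_t/\Lambda),\qquad y^G_t=\rho_t\,{\rm sign}(z_t-v_t).$$
The vector $v_t$ follows $z_t$ slowly, and the brake charges the learner for being away from it.

> **Algorithm 1: Braked Replay.** For $k=1,\dots,K$:
> 1. Get $\pi_k$ and $z_k$ from the learner.
> 2. Compute $\hat c_k$ and $y_k=\sum_Gy_k^G$. Show the learner $f_k=(\hat c_k+8y_k+16L)/(33L)$.
> 3. Play $\pi_k$, pass the trajectory to the learner, and get $r_k$. Store the costs that arrive.

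Since $0\le\hat c_k\le L$ and $|y_k|\le2L$, the values of $f_k$ lie in $[0,1]$.

**Theorem 3.2.** With an $R$-steady learner, Algorithm 1 has regret $\tilde O(R+H\sqrt{D_\wedge})$ w.h.p.

*Proof sketch.* Releasing costs late loses about $\sum_k\|q_k-q_{k+g_k}\|_1$. We split each term into hops from $k+g$ to $k+2g$. The algorithm knows that a hop will occur by the time it starts, so it can brake at both ends. The brake's negative regret pays for the distance between $z_t$ and $v_t$ at those two times. In between, $v_t$ moves only when a hop of the same group starts or ends, and the overlap counts these coincidences. Appendix A has the proof.

## 4 Braked Actor-Critic

Our first learner is model-free and has closed-form updates. Its critic is the recursion (4), applied to one-step targets.

> **Algorithm 2: Actor-Critic.** Set $\eta=\gamma/H^2$, $r_k\equiv\min(1,2\gamma)$, $Q_1=0$, $z_1=0$ and $\pi_0=\pi_1$. In episode $k$:
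> 1. Play $\pi_k(a|h,s)\propto\exp(-\eta\sum_{j<k}Q_j(h,s,a))$. Let $V_{k,h}(s)=\sum_a\pi_k(a|h,s)Q_k(h,s,a)$.
> 2. Set $Q_{k+1}(x)=\frac{1-r_k(x)}{1+2\gamma}\big[Q_k(x)+I_k(x)\big(f_k(x)+V_k(x,s'_k(x))-Q_k(x)\big)\big]$.
> 3. Set $z_{k+1}=z_k+\big(1-\pi_{k-1}(\tau_k)/\pi_k(\tau_k)\big)I_k$.

**Theorem 4.1.** For all $H,S,A,K$ and all delays, Algorithm 1 with Algorithm 2 guarantees, with probability $1-\delta$,
$$R_K=\tilde O\big(H^{5/2}\sqrt{SAK}+H\sqrt{D_\wedge}\big).$$

This improves both terms of [4] and has no additive term. The proof is in Appendix B.

## 5 Braked FTRL

To remove the remaining factor of $H$, we optimize over occupancy measures.

**Confidence set.** Let $n(x)$ be the number of visits to $x$, and let $\hat p_j(\cdot|x)$ be the empirical kernel of its first $j$ visits. Let $[\underline p(s'|x),\overline p(s'|x)]$ be the set of $t\in[0,2]$ with $|\sqrt t-\sqrt{\hat p_j(s'|x)}|\le2\sqrt{\iota/j}$ for all $j\le n(x)$. Let $\mathcal P$ be the set of transition functions within these intervals. The uncertainty of a policy is
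$$\epsilon(\pi)^2=64HS\iota\sum_x\frac{q^{\pi,\underline p}(x)}{n(x)+1}.$$
These objects are recomputed only at *refreshes*.

**Regularizer.** The set $\mathcal W=\{q^{\pi,p'}:p'\in\mathcal P\}$ is a polytope [18]. It is defined by the flow equations and the nonnegativity of the slacks
$$\sigma^-(w;x,s')=w(x,s')-\underline p(s'|x)w(x),\qquad\sigma^+(w;x,s')=\overline p(s'|x)w(x)-w(x,s').$$
We use
$$\Psi(w)=\sum_xw(x)\log w(x)+\frac H{NS}\sum_{x,s',\pm}\log\frac2{\sigma^\pm(w;x,s')}.$$

**Loss.** Write the iterate as $w_k=q^{\pi_k,p_k}$. Let $V_k$ be the value function of $\pi_k$ under $p_k$ and $f_k$. Put $\epsilon_k=\min\{1/N,\epsilon(\pi_k)\}$, $\beta_k=\gamma+H^2\epsilon_k^2$, and
$$Z_k(x)=I_k(x)\big(V_k(x,s'_k(x))-p_kV_k(x)\big),$$
$$\ell_k(x,s')=f_k(x)+p_kV_k(x)-V_k(x,s')+\frac{Z_k(x)}{w_k(x)+\gamma}-\frac{13\beta_k}{w_k(x)}.$$

> **Algorithm 3: Batched FTRL.**
>
> *Exploration.* For $K_0=C'HSN^3\iota^2$ episodes, with $C'$ a large constant, play a maximizer of $\epsilon(\pi)$ and refresh after each episode. Algorithm 1 starts afterwards, and $K$ then denotes the number of remaining episodes.
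>
> Set $\eta=1/\sqrt{NK}$ and $z_1=0$. For each batch of $N$ episodes:
> 1. Use $w_k=\arg\min_{w\in\mathcal W}\eta\langle w,\sum_j\ell_j\rangle+\Psi(w)$ throughout the batch, where $j$ runs over the episodes of earlier batches.
> 2. Unless this is the first batch or it follows a refresh, add $\frac1N\big(1-\pi^-(\tau_k)/\pi_k(\tau_k)\big)I_k$ to $z$ after each episode $k$. Here $\pi^-$ is the policy of the previous batch.
> 3. Output $r_k=0$ after every episode but the last.
> 4. After the last episode $k$, refresh if some $n(x)+1$ has doubled since the previous refresh. In that case output $r_k\equiv1$ and add $w_{k+1}-w_k$ to $z$. Otherwise output
> $$r_k=\min\Big\{1,\ \frac{4|q^{\pi_{k+1},p_k}-w_k|}{w_k+\gamma}+\frac{10\chi_k\epsilon_k}{\sqrt{w_k+\gamma}}\Big\},\qquad\chi_k=\max_\tau\Big|\frac{\pi_{k+1}(\tau)}{\pi_k(\tau)}-1\Big|.$$

The exploration policy and $\chi_k$ are computed by dynamic programming. Step 1 is a convex program of polynomial size, which we treat as solved exactly, as in [1]. If it has no strictly feasible point, the algorithm plays arbitrarily. This happens only outside the good event.

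**Theorem 5.1 (main).** For every delay sequence, Algorithm 1 with Algorithm 3 guarantees, with probability $1-\delta$,
$$R_K=\tilde O\big(H^{3/2}\sqrt{SAK}+H\sqrt{D_\wedge}+H^5S^4A^3\big).$$

Compared with [1], the first term is smaller by $\sqrt{HS}$ and the second by $(HSA)^{1/4}\sqrt{D/D_\wedge}$. The dependence on $d_{\max}$ is gone, although the delay-free additive term is larger.

*Proof sketch.* The correction $Z_k$ cancels the transition error to first order, and the last term of $\ell_k$ covers the second order. The barrier absorbs the noise of $Z_k$. As a result, each batch moves the true occupancy measure by only $\tilde O(H\sqrt{N/K})$. This gives (S1)–(S3) with $R=H\sqrt{NK}$ plus lower-order terms. Appendix C has the proof.

**Theorem 5.2.** Fix any delay sequence and any transition function, and reveal both to the algorithm. Then some cost sequence forces $\mathbb E R_K\ge\frac H4\sqrt{D_\wedge/L}$.

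The proof is in Appendix D. Domingues et al. [7] prove the lower bound $\Omega(H^{3/2}\sqrt{SAK})$ when $K\ge HSA$, $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d$, and $H\ge3d$. Their costs are fixed and known, so the bound holds under any delays. For these parameters and $K\ge H^7S^7A^5$, the minimax regret of every delay sequence is therefore
$$\tilde\Theta\big(H^{3/2}\sqrt{SAK}+H\sqrt{D_\wedge}\big).$$

## 6 Conclusions and Future Work

The overlap determines the cost of delayed bandit feedback in adversarial MDPs. For large $K$, not knowing the delays costs only logarithmic factors.

Two limitations remain. We obtain the optimal power of $H$ only with an additive term, and we remove that term only at the price of a factor $H$ in the first term. Our algorithms also use trajectories immediately, whereas Delayed UOB-REPS tolerates delayed trajectories.

# Appendix

## A Braked Replay

Write $\bar q_k=q_k+\gamma$. Set $q_k=0$ and $r_k=0$ for $k>K$, and $r_K\equiv1$. Then (S2) holds for all $k$.

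### A.1 Proof of Theorem 3.2

Decompose the regret as
$$\begin{aligned}R_K={}&\underbrace{\sum_k\langle q_k,c_k-m_k\rangle}_{\rm Bias_1}+\underbrace{\sum_k\langle q^\star,\hat c_k-c_k\rangle}_{\rm Bias_2}+\underbrace{\sum_k\langle q_k-q^\star,\hat c_k+8y_k\rangle}_{\rm Reg}\\&+\underbrace{\sum_k\langle q_k,m_k-\hat c_k\rangle}_{\rm Drift}-8\sum_G\sum_k\langle q_k-q^\star,y_k^G\rangle.\end{aligned}$$
Adding a constant to the costs does not change the regret, so ${\rm Reg}\lesssim R$ by (S1). Since $\sum_k\hat c_k\le\sum_km_k$, Lemma A.1 gives ${\rm Bias}_1+{\rm Bias}_2\lesssim R$.

By Lemmas A.2 and A.3, the second line is at most a sum of one term $\tilde O(R+H2^i)$ per nonempty group. There are $O(L^2)$ such groups. Each has $4^{i-1}<K+2D_\wedge$, because $n_g(k)\le K+2D_\wedge$. ∎

### A.2 Bound on the Bias of the Cost Estimator

We allow random observations, so that the lemma also covers the critic of Algorithm 2.

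**Lemma A.1.** Let $O_k$ be adapted and $o_k$ predictable, both with values in $[0,1]$, with $\mathbb E_k[I_kO_k]=q_ko_k$. Define $m_k$ by (4) with $O_k$ in place of $c_k$. If (S2) holds, then w.h.p.
$$\sum_k\langle q_k,o_k-m_k\rangle\lesssim H\sqrt{NK}+\sum_k\|r_k\|_1,\qquad\sum_k(m_k-o_k)(x)\le\frac\iota\gamma\quad\text{for all }x.$$

*Proof.* Let $X_k=I_k(O_k-m_k)$. Then $\mathbb E_kX_k=q_k(o_k-m_k)$ and $\mathbb E_kX_k^2\le q_k(o_k+m_k)$.

By (4), $X_k\le m_{k+1}-m_k+r_k+2\gamma$. Hence $\sum_{k,x}X_k(x)\le N+\sum_k\|r_k\|_1+2\gamma NK$. Since $|\sum_xX_k(x)|\le H$, the first claim follows from (3).

For the second claim, fix $x$. By (S2), $(1-r_k)\bar q_k\le\bar q_{k+1}$, so
$$(1+2\gamma)\frac{m_{k+1}}{\bar q_{k+1}}\le\frac{m_k+X_k}{\bar q_k}.$$
Sum over $k$, and apply (1) to $\gamma X_k/\bar q_k\le1$:
$$0\le\sum_k\frac{X_k-2\gamma m_k}{\bar q_k}\le\sum_k\frac{q_k(o_k-m_k)+\gamma(o_k+m_k)-2\gamma m_k}{\bar q_k}+\frac\iota\gamma=\sum_k(o_k-m_k)+\frac\iota\gamma.\qquad∎$$

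### A.3 Bound on the Delay-caused Drift

**Lemma A.2.** W.h.p., ${\rm Drift}\le4\sum_g\sum_{k\in U_g}\|q_{k+g}-q_{k+2g}\|_1+\tilde O(R)$.

*Proof.* We have ${\rm Drift}=\sum_g\sum_k\langle q_k-q_{k+g},m_k^g\rangle$. Fix $g$ and $x$, and omit $x$. Put $\phi_k=(1-\bar q_{k+g}/\bar q_k)^+$ and $\phi_0=0$. Then
$$q_k-q_{k+g}\le q_k\phi_k+\gamma,\qquad q_k\phi_k\le|q_k-q_{k+g}|.$$
The map $t\mapsto(1-e^t)^+$ is 1-Lipschitz with values in $[0,1]$, and (S2) gives $\min\{1,|\log(\bar q_{k+1}/\bar q_k)|\}\le2r_k$. Hence $|\phi_{k+1}-\phi_k|\le2r_k+2r_{k+g}$ for $k\ge1$, and
$$\textstyle\sum_k(\phi_k-\phi_{k-1})^+\le1+4\sum_kr_k.\tag{5}$$

Let $J$ be an interval of episodes. A visit $k\in J$ with $m^g_k>0$ has a previous visit $j$ with $g_j=g$. These previous visits are distinct, and all but at most one lie in $J$. Using (2) twice, w.h.p. for all $J$,
$$\sum_{k\in J}q_km_k^g\le2\sum_{k\in J}I_km_k^g+4\iota\le2+2\sum_{j\in J:\,g_j=g}I_j+4\iota\le4\sum_{j\in J:\,g_j=g}q_j+8\iota.$$
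Apply this to each maximal interval of $\{k\le K:\phi_k>\theta\}$, and integrate over $\theta\in[0,1]$. The number of such intervals integrates to the left side of (5). Therefore
$$\sum_kq_k\phi_km_k^g\le4\sum_{k:\,g_k=g}|q_k-q_{k+g}|+8\iota\Big(1+4\sum_kr_k\Big).$$
Summing over $x$ and $g$ gives ${\rm Drift}\le4\sum_k\|q_k-q_{k+g_k}\|_1+\tilde O(R)$. Finally,
$$\textstyle\|q_k-q_{k+g_k}\|_1\le\|q_k-q_{k+1}\|_1+\sum_{g\le d_k}\|q_{k+g}-q_{k+2g}\|_1,$$
and $\|q_k-q_{k+1}\|_1\le2\|r_k\|_1$. ∎

### A.4 Bound on the Movement under a Brake

**Lemma A.3.** W.h.p., every nonempty group $G=G_{g,i}$ satisfies
$$\sum_{k\in G}\|q_{k+g}-q_{k+2g}\|_1\le2\sum_t\langle q_t-q^\star,y_t^G\rangle+\tilde O(R+H2^i).$$

*Proof.* Write $y_t=y^G_t$.

*Counting.* At most $4^i$ ordered pairs of $G$ are within distance $g$. This has three consequences.

- Any $g$ consecutive episodes contain at most $2^i$ members of $G$.
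- We have $|G|\le4^i$. By Cauchy–Schwarz over blocks of length $g$, also $|G|^2\le(2K/g)4^i$.
- For $k\in G$, let $\nu_k=\sum_{t=k+g}^{k+2g-1}\rho_t=|G\cap[k-g,k+g)|$. Then $\nu_k\le\Lambda/8$ and $\sum_{k\in G}\nu_k\le4^i$.

Members with $k+g>K$ contribute nothing to the left side of the lemma. Those with $k+g\le K<k+2g$ contribute at most $H2^i$. Let $G'$ be the set of remaining members.

*Size of $z$.* By (S3) and (3), w.h.p. every interval $J$ satisfies
$$\textstyle\|\sum_{j\in J}\xi_j\|_1\le\sqrt N\,\|\sum_{j\in J}\xi_j\|_2\lesssim H\sqrt{|J|/K}+\gamma N.\tag{6}$$
So $\|z_t\|_1+H\le B$ for all $t$, with a deterministic $B\lesssim H$. A coordinate of $Y_t$ cannot move away from zero while $|v_t(x)|>B$. Hence $\|Y_t\|_\infty\le\bar Y:=\Lambda\,{\rm arsinh}(BN/H)+2\lesssim\Lambda$.

*The brake pays for the movement of $z$.* Put $e_t=z_t-v_t$, $u_t=\frac HN\cosh(Y_t/\Lambda)$, and
$$\textstyle\Phi=\sum_t\rho_t\|e_t\|_1=\sum_t\langle e_t,y_t\rangle.$$
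Since $\cosh\le|\sinh|+1$, we have $\|u_t\|_1\le\|e_t\|_1+B$. Also $|\sinh(a+b)-\sinh a|\le2|b|\cosh a$ for $|b|\le1$. Therefore
$$\sum_{k\in G'}\|z_{k+g}-z_{k+2g}\|_1\le\Phi+\sum_{k\in G'}\frac{2\nu_k}\Lambda\big(\|e_{k+g}\|_1+B\big)\le\tfrac54\Phi+B\Lambda.$$
By convexity of $\cosh$,
$$\Lambda(u_{t+1}-u_t)\le v_{t+1}y_t\le v_ty_t+2\rho_t^2u_t/\Lambda.$$
Sum over $t$ and $x$, using $u_{K+1}\ge u_1$, $\rho_t\le2$, $\sum_t\rho_t\le2|G|$ and $\Lambda\ge16$. This gives $\sum_t\langle v_t,y_t\rangle\ge-\Phi/4-B\Lambda$, and so $\sum_t\langle z_t,y_t\rangle\ge\frac34\Phi-B\Lambda$. Consequently,
$$\sum_{k\in G'}\|z_{k+g}-z_{k+2g}\|_1\le2\sum_t\langle z_t,y_t\rangle+3B\Lambda.\tag{7}$$

*From $z$ to $q$ on the left of (7).* We use (S3). Each $\lambda_t$ appears at most twice, and each $\zeta_j$ at most $2^i$ times. By (6), the $\xi_j$ contribute $\tilde O(|G|H\sqrt{g/K}+\gamma NK)$. The total error is $\tilde O(R+H2^i)$.

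*From $z$ to $q$ on the right of (7).* Exchanging the order of summation gives
$$\sum_t\langle z_t-q_t+q^\star,y_t\rangle=\langle q^\star,Y_{K+1}\rangle+\sum_t\langle\lambda_t,y_t\rangle+\sum_{j<K}\langle\zeta_j+\xi_j,\,Y_{K+1}-Y_{j+1}\rangle.$$
By (S3) and (6), every part except $\sum_j\langle\xi_j,Y_{j+1}\rangle$ is $\tilde O(R+H\bar Y)$.

The vector $Y_{j+1}$ is known before episode $j$, and clipping it at $\pm\bar Y$ changes nothing on the event (6). After clipping, the remaining sum is a martingale. Its increments are $\lesssim\gamma N\bar Y\le H\bar Y$, and its total variance is $\lesssim K\gamma^2N\bar Y^2=H^2\bar Y^2$. By (3) it is $\tilde O(H\bar Y)$. ∎

## B Braked Actor-Critic

*Proof of Theorem 4.1.* By Theorem 3.2, it suffices to show that Algorithm 2 is $H^2\sqrt{NK}$-steady. By induction, $0\le Q_k(h,s,a)\le H-h+1$. So in one episode each action probability changes by a factor within $e^{\pm\eta H}$, and $\pi_k(\tau)$ by a factor within $e^{\pm\gamma}$.

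**(S2).** We get $|q_{k+1}-q_k|\le2\gamma q_k$, and $\sum_k\|r_k\|_1\le2\gamma NK=2H\sqrt{NK}$.

**(S1).** Let $\mu_k=f_k+pV_k-Q_k$. By the flow equations, every occupancy measure $q$ under $p$ satisfies
$$\langle q,f_k\rangle=V_{k,1}(s_{\rm init})+\langle q,\mu_k\rangle+\sum_{x=(h,s,a)}q(x)\big(Q_k(x)-V_{k,h}(s)\big).$$
The last sum vanishes for $q=q_k$. The regret is therefore
$$\sum_k\langle q_k,\mu_k\rangle-\sum_k\langle q^\star,\mu_k\rangle+\sum_xq^\star(x)\sum_k\big(V_{k,h}(s)-Q_k(x)\big).$$
Lemma A.1, with $m_k=Q_k/H$ and $o_k=(f_k+pV_k)/H$, bounds the first two terms by $\tilde O(H^2\sqrt{NK}+H^2/\gamma)$. The standard bound for exponential weights shows that the third is at most $H(\eta^{-1}\log A+\eta H^2K)\lesssim H^2\sqrt{NK}$.

**(S3).** The increment $z_{k+1}-z_k$ has conditional mean $q_k-q_{k-1}$. Let $\xi_k$ be its centered version. Take $\lambda_k=q_{k-1}-q_k$, $\zeta_0=-q_1$, and $\zeta_j=0$ for $j\ge1$. Then $\sum_k\|\lambda_k\|_1\le2\gamma HK$ and $\|\xi_k\|_2\le4\gamma\sqrt H$.

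Each factor of $\pi_{k-1}(\tau_k)/\pi_k(\tau_k)$ has conditional mean 1 and conditional variance at most $4\eta^2H^2$. Hence
$$\mathbb E_k\|\xi_k\|_2^2\le H\big((1+4\eta^2H^2)^H-1\big)\lesssim\eta^2H^4=\gamma^2.\qquad∎$$

## C Braked FTRL

Exploration costs at most $HK_0=\tilde O(H^5S^4A^3)$. We may thus assume that the number $K$ of remaining episodes is at least $K_0$.

### C.1 The Good Event

Chernoff's bound, with ${\rm kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, shows that w.h.p. $|\sqrt{\hat p_j}-\sqrt p|\le\sqrt{\iota/j}$ for all $j$. Hence at all times
$$\underline p\le(p-1/K)^+,\qquad\overline p\ge p+1/K.\tag{8}$$
Let $n_k(x)$ be the actual count before episode $k$. By (2), summing over both phases, w.h.p.
$$\textstyle\sum_{k,x}q_k(x)/(n_k(x)+1)=O(N\iota).\tag{9}$$
We work on these events. Concentration inequalities below are applied to processes stopped when a bound established earlier first fails. The same convention defines the $\xi_j$ in (S3).

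**Lemma C.1.** After exploration, $\|\sqrt{P^{\pi_k,p'}}-\sqrt{P^{\pi_k,p''}}\|_2\le\epsilon_k$ for all $p',p''\in\mathcal P\cup\{\underline p\}$. Moreover, $\sum_k\epsilon_k^2\lesssim HSN$.

*Proof.* Take $p'\in\mathcal P$ and any $\pi$. Replace $p'$ by $\underline p$ one step at a time, starting from step 1. The replacement at step $h$ changes the square root of the trajectory measure by a vector of squared norm
$$\sum_{x\text{ at step }h}q^{\pi,\underline p}(x)\sum_{s'}\Big(\sqrt{p'(s'|x)}-\sqrt{\underline p(s'|x)}\Big)^2.$$
Each square is at most $32\iota/(n(x)+1)$. The triangle and Cauchy–Schwarz inequalities give
$$\big\|\sqrt{P^{\pi,p'}}-\sqrt{P^{\pi,\underline p}}\big\|_2^2\le\epsilon(\pi)^2/2.$$
These difference vectors are nonnegative, so two of them are within $\epsilon(\pi)$ of each other. The bound remains true when the intervals later shrink.

Since $q^{\pi_k,\underline p}\le q_k$, (9) bounds the sum of $\epsilon(\pi_k)^2$ over exploration by $O(HSN\iota^2)$. So $\max_\pi\epsilon(\pi)\le1/N$ at some exploration episode. This proves the first claim.

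There are $\tilde O(N)$ later refreshes. The batches that end in one contribute $\tilde O(1)$ to $\sum_k\epsilon_k^2$. In the other batches $n_k+1\le2(n+1)$, and (9) applies. ∎

We record some consequences, omitting the index $k$ where it is clear. Write $P=P^{\pi_k,p}$, $\hat P=P^{\pi_k,p_k}$, $\bar w=w+\gamma$ and $\mu=(p-p_k)V_k$. By the triangle and Cauchy–Schwarz inequalities,
$$|\sqrt q-\sqrt w|\le\epsilon,\qquad\sum_{\tau\ni x}|P(\tau)-\hat P(\tau)|\le2\epsilon\sqrt{w(x)}+\epsilon^2,\qquad\|P-\hat P\|_1\le2\epsilon.\tag{10}$$
Since $P\le2\hat P+2(\sqrt P-\sqrt{\hat P})^2$, every $F\ge0$ satisfies
$$\mathbb E_PF\le2\mathbb E_{\hat P}F+2\epsilon^2\max F.\tag{11}$$
Now replace only row $x$ of $p_k$. Replacing it by the row of $\underline p$ gives a kernel between $\underline p$ and $p_k$. Replacing it by the row of $p$ gives a member of $\mathcal P$. So Lemma C.1 yields
$$w(x)\big\|\sqrt{p_k(\cdot|x)}-\sqrt{\underline p(\cdot|x)}\big\|_2^2\le\epsilon^2,\qquad|\mu|\le H\min\{1,\epsilon/\sqrt w\}.\tag{12}$$
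Using (10), (12) and $\bar w\ge2\sqrt{\gamma w}$,
$$|q-w|\,|\mu|\le3H\epsilon^2\le3\beta,\qquad\gamma|\mu|/\bar w\le\beta/(4w).\tag{13}$$

Finally, consider $Z_k$. As a function of the trajectory, $\|Z_k\|_2^2$ is at most $H^3$. By the law of total variance its mean under $\hat P$ is at most $H^2$. So (11) gives $\mathbb E_k\|Z_k\|_2^2\le4H^2$.

Also $\mathbb E_kZ_k=q\mu$, and $|q\mu|\le H\epsilon\sqrt w+3H\epsilon^2$. Hence $\|\mathbb E_kZ_k\|_2\le4H/\sqrt N$. By (3), w.h.p. every batch satisfies
$$\textstyle\|\sum_{k\in\rm batch}Z_k\|_2=O(H\sqrt N\iota).\tag{14}$$

### C.2 Proof of the Main Theorem

Lemmas C.3 and C.4 show that, after exploration, Algorithm 3 is $R$-steady with $R=H\sqrt{NK}+H^3N^2S+N^3S$. The overlap of the remaining episodes is at most $D_\wedge$. Theorem 3.2 and the cost of exploration give Theorem 5.1. ∎

### C.3 Bound on the FTRL Step

Fix a batch with iterate $w$. For a direction $\Delta$ that preserves the flow equations, define the relative changes
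$$\alpha(x)=\Delta(x)/w(x),\qquad\alpha^\pm(x,s')=\sigma^\pm(\Delta;x,s')/\sigma^\pm(w;x,s').$$
The Hessian of $\Psi$ at $w$ gives the norm
$$\|\Delta\|^2=\sum_xw(x)\alpha(x)^2+\frac H{NS}\sum_{x,s',\pm}\alpha^\pm(x,s')^2.$$
The two slacks of $(x,s')$ sum to a fixed multiple of $w(x)$. So $\alpha(x)$ is a convex combination of $\alpha^\pm(x,s')$ for each $s'$, and
$$\textstyle\sum_x\alpha(x)^2\le\frac NH\|\Delta\|^2.\tag{15}$$
Put $T(x,s')=\Delta(x,s')-p_k(s'|x)\Delta(x)$. Direct substitution gives
$$T(x,s')=w(x)\,(p_k-\underline p)(s'|x)\,\big(\alpha^-(x,s')-\alpha(x)\big).$$
Since $(p_k-\underline p)^2\le4p_k(\sqrt{p_k}-\sqrt{\underline p})^2$, (12) and (15) give
$$\sum_{x,s'}\frac{T(x,s')^2}{w(x,s')}\le16\epsilon^2\frac{NS}H\|\Delta\|^2.\tag{16}$$

**Lemma C.2.** Let $\ell$ be the total loss of the batch. There is $\Gamma=O(N\sqrt H\iota)$ such that $|\langle\Delta,\ell\rangle|\le\Gamma\|\Delta\|$ for all $\Delta$. The next iterate $w^+$, computed without a refresh, satisfies
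$$\|w^+-w\|\le\kappa:=5\eta\Gamma=O\big(\iota\sqrt{HN/K}\big)\le\frac1{10\sqrt{NS}}.$$

*Proof.* In each episode, we bound three parts of $\langle\Delta,\ell_k\rangle$ in absolute value.

- The cost $f_k$ contributes at most $\sum_x|\Delta(x)|\le\sqrt H\|\Delta\|$.
- The term $p_kV_k-V_k$ contributes $|\sum TV_k|\le4H\epsilon\sqrt{NS}\|\Delta\|\le4\sqrt H\|\Delta\|$, by (16).
- The last term contributes at most $13\beta\sum_x|\alpha(x)|\le26\sqrt H\|\Delta\|$, by (15) and $\beta\le2H/N$.

By (14) and (15), the terms $Z_k/\bar w$ of the whole batch contribute $O(N\sqrt H\iota)\|\Delta\|$. This proves the first claim. The last inequality of the lemma follows from $K\ge K_0$.

If $\|\Delta\|\le\kappa$, all relative changes are at most $1/10$. So $w+\Delta$ is feasible, and the Hessian along the segment is at least half of that at $w$. Since $w$ is an interior minimizer of the old objective, moving by $\Delta$ raises the new objective by at least $\frac14\|\Delta\|^2-\eta\Gamma\|\Delta\|$. This is positive when $\|\Delta\|=\kappa$, and convexity finishes the proof. ∎

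### C.4 Bound on the Regret with Known Costs

**Lemma C.3.** W.h.p., $\sum_k\langle q_k-q^\star,f_k\rangle\lesssim H\sqrt{NK}+H^3N^2S$.

*Proof.* Let $q^\circ$ be the occupancy measure of the uniform policy under $(1-\frac1{2K})p+\frac1{2KS}$. Put $w^\star=(1-\frac1K)q^\star+\frac1Kq^\circ$. The regret equals
$$\underbrace{\sum_k\big(\langle q_k,f_k\rangle-\langle w_k,\ell_k\rangle\big)}_{\rm Est}+\underbrace{\sum_k\langle w_k-w^\star,\ell_k\rangle}_{\rm Reg}+\underbrace{\sum_k\big(\langle w^\star,\ell_k\rangle-\langle q^\star,f_k\rangle\big)}_{\rm Bias}.$$

*Reg.* By (8), every slack of $w^\star$ is always at least $1/(4K^3S^2A)$. So $\Psi(w^\star)\lesssim H$, while $\Psi\ge-H\log(SA)$ everywhere.

By Lemma C.2, a batch raises the minimum of the objective by at least $\eta\langle w,\ell\rangle-\eta\Gamma\kappa$. A refresh can only raise it, since $\mathcal W$ shrinks and $\Psi$ grows. Comparing the final minimum with the value at $w^\star$,
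$${\rm Reg}\lesssim H/\eta+\lceil K/N\rceil\Gamma\kappa\lesssim H\sqrt{NK}.$$

*Est.* By the simulation lemma, $\langle q_k-w_k,f_k\rangle=\langle q_k,\mu\rangle$. So the $k$-th term is at most
$$\langle q,\mu\rangle-\langle w/\bar w,Z_k\rangle+13N\beta.$$
The first two parts have conditional mean $\sum_x\gamma q\mu/\bar w\le4N\beta$, by (13). The variable $\langle w/\bar w,Z_k\rangle$ is bounded by $H^2$ and has second moment at most $4H^3$. By (3) and Lemma C.1,
$${\rm Est}\lesssim N\textstyle\sum_k\beta_k+\sqrt{H^3K}\lesssim H\sqrt{NK}+H^3N^2S.$$

*Bias.* Put $X_k=\langle q^\star,Z_k/\bar w\rangle$ and $b_k=\langle q^\star,\beta/w\rangle$. Then
$$\langle q^\star,\ell_k-f_k\rangle=X_k-\langle q^\star,\mu\rangle-13b_k.$$
By (13), $\mathbb E_kX_k-\langle q^\star,\mu\rangle=\langle q^\star,(q/\bar w-1)\mu\rangle\le4b_k$.

For the second moment, split each visited coordinate of $Z_k$ as $(V_k-pV_k)+\mu$. The first parts are orthogonal across steps. Apply Cauchy–Schwarz to the second parts. Using $\gamma q/\bar w\le2(\gamma+\epsilon^2)$, $|\mu|\le H$ and (13),
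$$\frac\gamma{H^2}\mathbb E_kX_k^2\le2\sum_xq^\star\frac{\gamma q}{\bar w^2}(1+|\mu|)\le4\sum_xq^\star\frac{(\gamma+\epsilon^2)(1+|\mu|)}{\bar w}\le9b_k.$$
Apply (1) to $\gamma X_k/H^2\le1$. The terms $b_k$ cancel, and $\sum_k\langle q^\star,\ell_k-f_k\rangle\le H^2\iota/\gamma$.

Finally, $\ell_k\le3H/\gamma$, so the component $q^\circ/K$ adds at most $3H^2/\gamma$. Hence ${\rm Bias}\lesssim H^2/\gamma=H\sqrt{NK}$. ∎

### C.5 Bound on the Movement of the True Occupancy Measure

**Lemma C.4.** Conditions (S2) and (S3) hold with $R=H\sqrt{NK}+N^3S$.

*Proof.* Consider the end of a batch with no refresh. Mark the quantities of the next batch by $+$. Put $\Delta=w^+-w$ and $\hat w=q^{\pi^+,p_k}$.

*Change of policy.* At a pair $x$, the ratio of action probabilities is $(1+\alpha(x))/(1+\bar\alpha)$, where $\bar\alpha$ is the $\pi$-average of $\alpha$ at that state. By (15), the per-step maxima of $|\alpha|$ sum to at most $\kappa\sqrt N\le1/10$. So $\pi^+(\tau)/\pi(\tau)$, its inverse and its partial products are all within $3\kappa\sqrt N$ of 1. In particular, $\chi\le3\kappa\sqrt N$.

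Under $\hat P$ the partial products form a martingale bounded by 2. Its variance is therefore $O(\sum_xw\alpha^2)=O(\kappa^2)$. By (11) and a change of measure,
$$\mathbb E_{\pi^+,p}\big(1-\pi(\tau)/\pi^+(\tau)\big)^2\le2\,\mathbb E_P\big(\pi^+(\tau)/\pi(\tau)-1\big)^2=O(\kappa^2).\tag{17}$$

*Change of model.* We have $p^+(s'|x)-p_k(s'|x)=T(x,s')/w^+(x)$. The chain rule, the bound of KL divergence by chi-square divergence, and (16) give
$${\rm KL}\big(P^{\pi^+,p^+}\,\|\,P^{\pi^+,p_k}\big)\le20\epsilon^2\kappa^2NS/H.$$
This bounds the squared Hellinger distance between the marginals at each step. So $t=|\sqrt{w^+}-\sqrt{\hat w}|$ satisfies
$$\|t\|_2^2\le20\epsilon^2\kappa^2NS.\tag{18}$$

*Validity of $r_k$.* For each $x$,
$$(q^+-q)(x)-(\hat w-w)(x)=\sum_{\tau\ni x}\Big(\frac{\pi^+(\tau)}{\pi(\tau)}-1\Big)\big(P(\tau)-\hat P(\tau)\big).\tag{19}$$
By (10), this is at most $\chi(2\epsilon\sqrt w+\epsilon^2)$ in absolute value. If $\bar w\ge4\epsilon^2$, then $q+\gamma\ge\bar w/4$, and the required bound follows. Otherwise $10\chi\epsilon/\sqrt{\bar w}\ge\chi$, and the bound follows from $|q^+-q|\le\chi q$.

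*Size of $r_k$.* Since $|\hat w-w^+|\le2t\sqrt{w^+}+t^2$ and $r_k\le1$, we have $r_k=O\big(|\alpha|+(t+\chi\epsilon)/\sqrt\gamma\big)$. By (15) and (18),
$$\|r_k\|_1\lesssim\kappa N/\sqrt H+\kappa\epsilon N^{3/2}/\sqrt\gamma.$$
Refreshes add $\tilde O(N^2)$ in total. Summing over batches, with $\sum_k\epsilon_k\lesssim\sqrt{KHSN}$,
$$\sum_k\|r_k\|_1\lesssim\sqrt{NK}+HN^{3/2}\sqrt{S/\gamma}+N^2\lesssim H^2/\gamma+N^3S.$$
This proves (S2).

*The estimate $z_k$.* By Lemma C.2, (18), (19) and (10),
$$\|q^+-q\|_1\le\kappa\sqrt H+2\sqrt H\|t\|_2+2H\chi\epsilon\lesssim\kappa\sqrt H\lesssim H\sqrt{N/K}.$$
Each increment in step 2 of the next batch has conditional mean $(q^+-q)/N$. Let $\xi_k$ be its centered version. By the bound on the ratio and by (17),
$$\|\xi_k\|_2\le6\kappa\sqrt{H/N}\lesssim\gamma\sqrt N,\qquad\mathbb E_k\|\xi_k\|_2^2\lesssim H\kappa^2/N^2\lesssim\gamma^2.$$
Let $\lambda_k$ be $q-q^+$ times the fraction of the $N$ increments not yet added. In batches where step 2 is skipped, put $\xi_k=\lambda_k=0$. Then $\|\lambda_k\|_1\le2H$ and $\sum_k\|\lambda_k\|_1\lesssim H\sqrt{NK}$.

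Finally, put $\zeta_0=-q_1$. At a refresh put $\zeta_k=(w_{k+1}-q_{k+1})-(w_k-q_k)$, and otherwise put $\zeta_k=0$. By (10), each of the $\tilde O(N)$ refreshes has $\|\zeta_k\|_1\le4H/N$. This proves (S3). ∎

## D Lower Bound

*Proof of Theorem 5.2.* For a power of two $g$, cut the episodes into blocks of length $g$. Let $M_b$ be the number of members of $U_g$ in block $b$.

A pair counted by $D_\wedge$ at distance in $[g,2g)$ has both ends in $U_g$, and its ends lie one or two blocks apart. There are at most $\sum_bM_b(M_{b+1}+M_{b+2})\le2\sum_bM_b^2$ such pairs. So some $g$ satisfies $\sum_bM_b^2\ge D_\wedge/(2L)$. Fix this $g$.

Draw independent uniform signs $\omega_b$. In the episodes of $U_g$ in block $b$, at every step and state, action 1 costs $(1+\omega_b)/2$ and every other action costs $(1-\omega_b)/2$. All other costs are zero.

No feedback that depends on $\omega_b$ arrives before block $b$ ends. So the learner's expected cost is $\frac H2\sum_bM_b$. The best constant action costs $\frac H2\big(\sum_bM_b-|\sum_b\omega_bM_b|\big)$. By Khintchine's inequality,
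$$\mathbb ER_K\ge\frac H2\,\mathbb E\Big|\sum_b\omega_bM_b\Big|\ge\frac H2\sqrt{\tfrac12\textstyle\sum_bM_b^2}\ge\frac H4\sqrt{D_\wedge/L}.$$
Some choice of signs attains at least this average. ∎
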